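# An almost-linear time approximation scheme for the fractional group Steiner tree problem with groups of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cut relaxation of the rooted group Steiner tree problem (FGST) and its stronger bidirected version, in an undirected graph with $m$ edges and $k$ groups. Fix constants $g$, $\varepsilon>0$ and $\gamma>0$. If every group has at most $g$ vertices, a randomized algorithm finds a $(1+\varepsilon)$-approximate solution of either relaxation, with high probability, in expected time $O((m+k)^{1+\gamma})$. By comparison, the flow formulation has $\Theta(mk)$ variables, and the published schemes have running time bounds at least quadratic in $m$. For groups of size one, the bidirected version is the bidirected cut relaxation of the Steiner tree problem, and there we obtain expected time $2^{O(1/\varepsilon)}m^{1+o(1)}$. Neither scheme is polynomial in $1/\varepsilon$.

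**Key words:** approximation scheme, fractional group Steiner tree problem, bidirected cut relaxation, metric embedding, minimum cost flow

## 1. Introduction

**Problem definition.** Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and weights $w\ge0$. We are given a root $r$ and distinct nonempty *groups* $G_1,\dots,G_k\subseteq V\setminus\{r\}$. A group Steiner tree contains $r$ and a vertex of every group.

Regard each edge $uv$ as two opposite arcs of weight $w_{uv}$, and let $\delta^+(S)$ be the set of arcs leaving $S$. A capacity vector $x\ge0$ on the arcs is *feasible* if

$$x(\delta^+(S))\ge1\quad\text{whenever } G_i\subseteq S\subseteq V\setminus\{r\}\text{ for some } i. \tag{1}$$

Equivalently, each group on its own can send one unit of flow to $r$. We minimize either of the objectives

$$\operatorname{cost}(x)=\sum_{uv\in E}w_{uv}\max\{x_{uv},x_{vu}\}, \tag{2}$$

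$$\operatorname{cost}(x)=\sum_{uv\in E}w_{uv}(x_{uv}+x_{vu}). \tag{3}$$

Objective (2) gives the *fractional group Steiner tree problem* (FGST), and (3) gives its *bidirected version*. All our arguments apply to both, and OPT denotes the optimum. Both objectives are monotone, subadditive and homogeneous, and satisfy

$$\tfrac12\sum_a w_ax_a\le\operatorname{cost}(x)\le\sum_a w_ax_a. \tag{4}$$

**Motivation and related problems.** Reich and Widmayer [23] introduced groups to model the alternative connection points of a pin in a circuit, a setting in which groups are naturally small. FGST is the relaxation rounded by Garg, Konjevod and Ravi [15], and it supplies lower bounds for exact methods. With these uses on large instances in mind, Jelić [17] asked for faster approximation schemes.

For groups of size one, (3) is the *bidirected cut relaxation* (BCR) of the Steiner tree problem. Unlike the undirected relaxation, it has integrality gap below 2. This was proved by Byrka, Grandoni and Traub [6], and the bound was improved in [22].

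## 2. Previous work

Garg and Khandekar [14] approximate FGST in time $\tilde O(m^2k/\varepsilon^2)$. Jelić [17] obtains $\tilde O(mk(m+n^{4/3}\varepsilon^{-16/3})/\varepsilon^2)$, using $\tilde O(m/\varepsilon^2)$ iterations with $k$ approximate minimum cuts in each. One can combine this approach with Fleischer's round-robin technique [12] and almost-linear time maximum flow [9]. That still leaves about $m+k$ cut computations, so the time remains quadratic.

Chekuri and Quanrud [7] reached nearly linear time for the undirected cut relaxation when every vertex is a terminal. Their method relies on the structure of global minimum cuts. For the related multicommodity flow problem, time $m^{1+o(1)}k/\varepsilon$ is known [8], and the product $mk$ has been avoided on expanders [20]. We know of no published subquadratic approximation scheme in general graphs for FGST with groups of size two, or for BCR.

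## 3. Running time improvements

We prove two results, each for both objectives.

- For fixed $g,\varepsilon,\gamma$ and groups of size at most $g$, a $(1+\varepsilon)$-approximation can be computed in expected time $O((m+k)^{1+\gamma})$ (Theorems 1 and 2). The hidden constant grows very quickly with $g$, $1/\varepsilon$ and $1/\gamma$.
- For groups of size one, expected time $2^{O(1/\varepsilon)}m^{1+o(1)}$ suffices (Theorem 3).

The output is always feasible, and the approximation ratio holds with high probability.

The main algorithm never computes a flow for an individual group. It first embeds $G$, with expected stretch $1+\varepsilon$, into a hierarchy of constant depth whose cells have constantly many ports. Within a cell, it lets one flow serve a random collection of subcells at once. We prove that a small number of these shared flows certify all the constraints (1), at almost no extra cost.

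Ports are the portals of Arora [2] and Talwar [24], used here in arbitrary graphs. The telescoping of ball sizes over scales is familiar from [11]. The sampling is in the spirit of color coding [1] and of the isolating cuts of Li and Panigrahi [19]. Lemma 5 is a fractional relative of the Borchers–Du theorem [4]. A decomposition of integral Steiner trees by scales appears in [18].

### 3.1. Preliminaries

We assume $\varepsilon\le1/10$ and prove ratios $1+O(\varepsilon)$ with an absolute constant, which suffices after rescaling $\varepsilon$. In the other bounds for the main algorithm, $g,\varepsilon,\gamma$ are constants. The notation $\tilde O$ hides powers of $\log(m+k)$, and $d$ denotes distance in $G$.

Let $L=\max_i d(r,G_i)$. Then $L\le\mathrm{OPT}\le nL$, and the case $L=0$ is trivial. Delete the edges heavier than $nL/\varepsilon$ and keep the component of $r$. An optimal solution loses at most $\varepsilon$ in each cut. Next, round all weights up to positive multiples of $\varepsilon L/m$. This adds at most $2\varepsilon L$ to the optimum, because capacities above 1 are never needed.

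After scaling, and at a loss of $1+O(\varepsilon)$, the weights are therefore positive integers of size $O(nm/\varepsilon^2)$, and $L\ge1/\varepsilon$. Fix $O(\varepsilon^{-1}\log n)$ integer *budgets* that cover $[L,2nL]$ with consecutive ratios at most $1+2\varepsilon$.

**Fact 1.**

i) (Cohen [10].) After $\tilde O(m)$ expected preprocessing time, the number of vertices within a given distance of a given vertex can be estimated in $\tilde O(1)$ expected time. With high probability all estimates are correct within a factor of 2.

ii) ([9, 5].) A minimum cost flow on $m$ arcs with $b$-bit integer data can be computed in time $m^{1+o(1)}b^{O(1)}$. Optimal dual potentials follow within the same expected time from a shortest path computation in the residual network [3].

iii) (Hedge [13].) Suppose that $N$ experts receive adaptively chosen payoffs in $[-W,W]$. Over $T\ge CW^2\varepsilon^{-2}\log N$ rounds, with $C$ an absolute constant, multiplicative weights chooses distributions whose average payoff is at least that of the best expert minus $\varepsilon/2$.

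Both of our algorithms reduce (1) to the following kind of program.

**Definition 1.** A *flow system* on a weighted graph $H$ consists of a list of networks and a list of *tests*. Each network consists of uncapacitated copies of some arcs of $H$, together with auxiliary arcs that may have integral lower and upper bounds. A *solution* $f$ chooses a feasible circulation in every network. A test is an affine function of the flows on auxiliary arcs, and $\Psi(f)$ is the smallest test value.

A vector $x$ *carries* $f$ if each circulation separately is at most $x$ on the arcs of $H$. The system is *sound* if $x/\Psi(f)$ is feasible whenever $x$ carries $f$ and $\Psi(f)>0$. Its *load* $\mu$ is the largest number of networks using one arc. Its *width* $W$ is the largest absolute value of a test on any solution.

### 3.2. Algorithm

#### 3.2.1. Description of the algorithm

Put $\gamma_0=\gamma/(20g)$. The next three subsections describe the steps of Algorithm 1.

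**Algorithm 1.** Approximation scheme for groups of size at most $g$

```
1: best ← unit capacities on a shortest path tree directed towards r
2: repeat Θ(log(m+k)) times
3:     build a hierarchy H (Section 3.2.2)
4:     sample a flow system on H (Section 3.2.3)
5:     for each budget B do
6:         run Algorithm 2 (Section 3.2.4)
7:         map its output, if any, to G; keep it if it is cheaper than best
8: return best
```

#### 3.2.2. The hierarchy

**Definition 2.** A *$(c,D,\Delta)$-hierarchy* is a weighted multigraph $H$ on $V$ with a rooted tree of *cells* of depth $D$. The root cell is $V$, the children of a cell partition it, and the leaves are singletons. Cells of different depths are regarded as distinct. We require the following.

i) Each cell $Q$ has a nonempty set $P_Q\subseteq Q$ of at most $c$ *ports*, with $P_V=\{r\}$. A port of $Q$ is also a port of the child containing it.

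ii) Each edge is a *link* of exactly one inner cell $Q$. Its ends are ports of children of $Q$.

iii) Each inner cell $Q$ has a scale $R_Q$ and a *hub* $z_Q\in P_Q$. The hub is joined to every other port of every child by a designated link of weight $R_Q$, called a *spoke*. Every link of $Q$ has weight at least $R_Q/\Delta$.

An edge is *inside* $Q$ if it is a link of $Q$ or of a descendant of $Q$. Properties i) and ii) immediately give the next claim.

**Claim 1.** Every edge at a vertex of $Q\setminus P_Q$ is inside $Q$. The root $r$ is a port of every cell containing it.

**Proposition 1.** *In expected time $\tilde O(m)$ one can construct a random $(c,D,\Delta)$-hierarchy $H$ with $O(m)$ edges, $c,D=O(1)$ and $\Delta=O(n^{2\gamma_0})$, such that $\mathbb E[\mathrm{OPT}(H)]\le(1+\varepsilon)\mathrm{OPT}(G)$. Any feasible vector of $H$ can be mapped in time $\tilde O(m)$ to a feasible vector of $G$ of no greater cost.*

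The construction uses the fact that, around each vertex, the graph has bounded growth at most scales. Let $J=\lceil\gamma_0\log_2n\rceil$. For $R>0$ put $\rho_j=2^{-j-1}R$, $j=1,\dots,J$.

**Lemma 1.** *For each constant $\xi=2^{-s}$ with integer $s\ge1$, there is a constant $\lambda=\lambda(\xi,\gamma_0)$ for which sets $N_1,\dots,N_J\subseteq V$ with the following properties can be found in expected time $\tilde O(m)$. For every vertex $v$:*

*a) for each $j$, at most $\lambda$ points of $N_j$ are within distance $3\rho_j$ of $v$;*

*b) $d(v,N_j)\le\xi\rho_j$ for all but at most $\xi J$ indices $j$.*

*Proof.* Write $\mathcal B(v,\rho)$ for a closed ball, and consider the ratios

$$|\mathcal B(v,8\rho_j)|\,/\,|\mathcal B(v,\xi\rho_j/2)|.$$

Their product over $j$ telescopes to at most $n^{s+4}$. Hence at most $\xi J$ of them exceed $\lambda_0=2^{(s+4)/(\xi\gamma_0)}$.

For each $j$, use Fact 1 i) to find a set that contains all vertices of ratio at most $\lambda_0$, and only vertices of ratio at most $\lambda=16\lambda_0$. Choose $N_j$ greedily as a maximal subset with pairwise distances greater than $\xi\rho_j$. This gives b).

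For a), consider the points of $N_j$ within $3\rho_j$ of $v$. Their balls of radius $\xi\rho_j/2$ are disjoint. If $a$ is the point with the smallest such ball, all these balls lie in $\mathcal B(a,8\rho_j)$. So there are at most $\lambda$ of them.

The greedy choice runs Dijkstra's algorithm to radius $3\rho_j$ from each selected point. By a), each vertex is scanned at most $\lambda$ times for each $j$. We store the resulting shortest path trees. Both properties can be checked along the way, and we restart if one fails. □

*Proof of Proposition 1.* We first construct one random partition for a given $R$. Take sets $N_j$ and a constant $\lambda$ from Lemma 1 with parameter $1/2$. Take sets $N'_j$ and a constant $\lambda'$ with a small parameter $\xi$, fixed below.

List the pairs $(j,a)$ with $a\in N_j$ in order of increasing $j$. For each vertex $v$, lay out consecutive half-open intervals $I_{j,a}(v)$ in this order, starting at 0, with lengths

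$$\min\{1,\max\{0,\,2-d(v,a)/\rho_j\}\}.$$

By b), they cover $[0,J/2)$. Draw one uniform $\beta\in[0,J/2)$, and put $v$ in *cluster* $(j,a)$ if $\beta\in I_{j,a}(v)$. This cluster lies within distance $2\rho_j\le R/2$ of its center $a$.

Split cluster $(j,a)$ into *classes*. Its vertices within $\xi\rho_j$ of $N'_j$ are classified by their nearest point of $N'_j$, called their *anchor*, and get $\operatorname{rad}(v)=\xi\rho_j$. The remaining vertices form one class, with anchor $a$ and $\operatorname{rad}(v)=2\rho_j$. By a), there are at most $\lambda'+1$ classes.

Fix vertices $u,v$. At index $i$, at most $2\lambda$ of the lengths are nonzero at $u$ or $v$, and each differs between $u$ and $v$ by at most $d(u,v)/\rho_i$. Corresponding endpoints of $I_{j,a}(u)$ and $I_{j,a}(v)$ therefore differ by at most $4\lambda d(u,v)/\rho_j$. For each $j$, at most $\lambda$ intervals $I_{j,a}(v)$ are nonempty. So the probability that $v$ lies in a cluster of index $j$ not containing $u$ is at most $16\lambda^2d(u,v)/(J\rho_j)$. By b) for the sets $N'_j$,

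$$\mathbb E\big[\operatorname{rad}(v)\,\mathbf 1\{u,v\text{ in different clusters}\}\big]\le\frac{16\lambda^2d(u,v)}{J}(\xi J+2\xi J)=48\lambda^2\xi\,d(u,v). \tag{5}$$

We now build the cells. Let $R_0$ be the least power of two that is at least $2\max_vd(r,v)$. Put $R_\ell=2^{-\ell J}R_0$, and let $D$ be the first index with $R_D<1$. Since $R_0\le n^{O(1)}$, we have $D=O(1)$.

For $\ell=1,\dots,D$, draw an independent partition with $R=R_\ell$. The cells of depth $\ell$ are the nonempty intersections of its clusters with the cells of depth $\ell-1$. The cells of depth $D$ are singletons. The ports of a new cell are the parent's ports that it contains, together with one representative in the cell of each class meeting it. Thus $c=1+D(\lambda'+1)$ suffices.

The edges are built from the top down. Initially all edges of $G$ are *pending*. At depth $\ell$, consider a pending edge $uv$ whose ends lie in different children of a cell $Q$. Let $\hat u,\hat v$ be the representatives of $u,v$ in these children. Replace $uv$ by

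- a link $\hat u\hat v$ of $Q$, of weight $w_{uv}+2\operatorname{rad}(u)+2\operatorname{rad}(v)$;
- pending edges $u\hat u$ and $\hat vv$, of weights $2\operatorname{rad}(u)$ and $2\operatorname{rad}(v)$, omitting loops.

No pending edge survives depth $D$. Give each inner cell of depth $\ell$ the scale $R_\ell$, choose any port as its hub, and add the spokes. The graph has $O(3^Dm+Dn)$ edges. Since $\operatorname{rad}(v)\ge\xi2^{-J-1}R$, Definition 2 holds with $\Delta=2^{2J+1}/\xi$.

Every constructed edge represents a walk of $G$ of no greater weight. For a replaced edge the walk goes through the anchors, and for a spoke it goes through the cluster center, or through $r$ at depth 0. Adding capacities along these walks preserves feasibility and does not increase the cost. Each walk consists of $O(1)$ edges of $G$ and $O(1)$ root paths in stored trees, which have total size $\tilde O(n)$. The mapping therefore takes time $\tilde O(m)$, using subtree sums.

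Conversely, every edge of $G$ has become a walk in $H$, and these walks are edge-disjoint. By (5) and independence, the expected weight of each walk grows by a factor of at most $1+384\lambda^2\xi$ per level. Neither $\lambda$ nor $D$ depends on $\xi$, so we can choose $\xi$ with $(1+384\lambda^2\xi)^D\le1+\varepsilon$. Copying an optimal vector of $G$ onto these walks finishes the proof. □

#### 3.2.3. The sampled flow system

Let $Q$ be an inner cell. A child of $Q$ is *fixed* if it contains a port of $Q$, and *free* otherwise. The ports of the fixed children are the *gates* of $Q$. They form a set $\Gamma_Q\supseteq P_Q$ of size at most $c^2$.

Let $H_Q$ consist of the links of $Q$ and the edges inside its free children. By Claim 1, $H_Q$ contains every edge of $H$ at a vertex of a free child, and no free child contains $r$.

For a nonnegative vector $f$ on arcs, let $b_f(v)$ be the net outflow at $v$ *along the links of $Q$*. For a set $A$ of ports of children of $Q$, put

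$$y_A(f)=\sum_{v\in A}b_f(v).$$

For a set $U$ of such ports, a *$U$-flow* is a nonnegative vector $f$ on the arcs of $H_Q$ such that

- the net outflow in $H_Q$ is nonnegative at every vertex of a free child;
- $|b_f(v)|\le1$ for all $v\in U$.

Thus flow may start anywhere, but it may end only at gates.

A *pattern* is a set $A$ of ports of children that meets at most $g$ free children. It has at most $K=c(c+g)$ elements.

A *scenario* is a random set $U$ of ports, drawn by independent choices as follows. Each gate is included with probability $1/2$. Each free child is selected with probability $p=p_0\Delta^{-3}$, where $p_0>0$ is a small constant. Each port of a selected child is included with probability $1/2$.

A scenario $U$ *extends* $A$ if the two sets agree on $\Gamma_Q$ and on every free child meeting $A$. This has probability at least $q=p^g2^{-K}$.

**Networks.** Let $M_0$ be a sufficiently large constant multiple of $\lceil\log(m+k)\rceil$, and put $M=\lceil2M_0/q\rceil$. For each inner cell $Q$, draw independent scenarios $U_{Q,1},\dots,U_{Q,M}$. A solution chooses a $U_{Q,j}$-flow $f_{Q,j}$ for every $Q$ and $j$.

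These are circulation constraints. Split each port of a child into an outer copy, incident with the links of $Q$, and an inner copy. Then $b_f(v)$ is the signed flow on an auxiliary arc from the inner copy to the outer one. One extra node supplies the vertices of the free children, at their inner copies if they are split. It also exchanges flow freely with the inner copies of the gates.

**Tests.** The *skeleton* $\mathcal T_i$ of group $G_i$ is the smallest family of cells that contains $V$ and, with any inner cell, contains its fixed children and its children meeting $G_i$. It has at most $\tau=(c+g)^{D+1}$ cells.

Let $V_i$ be the set of vertices whose leaves are in $\mathcal T_i$. It contains $G_i$ and all ports of skeleton cells. Every cell meeting $V_i$ is in the skeleton.

A *labeling* of group $i$ is a set $\sigma$ with $G_i\subseteq\sigma\subseteq V_i\setminus\{r\}$ such that, for all $Q\in\mathcal T_i$,

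$$P_Q\subseteq\sigma\ \Longrightarrow\ Q\cap V_i\subseteq\sigma. \tag{6}$$

For an inner cell $Q\in\mathcal T_i$, the vertices of $\sigma$ that are ports of children of $Q$ form a pattern $\sigma_Q$. For every group and labeling, introduce the test

$$\Psi_{i,\sigma}(f)=\sum_{\text{inner }Q\in\mathcal T_i}\ \frac1{M_0}\sum_j y_{\sigma_Q}(f_{Q,j}). \tag{7}$$

Here $j$ runs over the first $M_0$ indices for which $U_{Q,j}$ extends $\sigma_Q$. If there are too few such indices, the current repetition of Algorithm 1 is abandoned.

The system has at most $2^\tau k=O(k)$ tests, width at most $\tau K=O(1)$, and load at most $DM=\tilde O(\Delta^{3g})$.

#### 3.2.4. Minimum cost flow oracle

Consider any flow system with tests $\Psi_1,\dots,\Psi_N$, and a budget $B$. For a distribution $\omega$ on the tests, define

$$\operatorname{ex}(x,f)=\frac1B\sum_{f'\text{ in }f}\ \sum_aw_a\max\{0,f'_a-x_a\},\qquad \Phi(x,\omega)=\max_f\Big(\sum_\iota\omega_\iota\Psi_\iota(f)-\operatorname{ex}(x,f)\Big),$$

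where $f'$ runs over the circulations of $f$.

The maximization is one minimum cost flow problem per network. Replace each arc $a$ of $H$ by a free arc of capacity $x_a$ and a parallel uncapacitated arc of price $w_a/B$. Given optimal potentials, the multiplier of the capacity $x_a$ is the positive part of a potential difference. Because of the parallel arc, it is at most $w_a/B$.

Sum these multipliers over the networks to get a vector $\pi$. By duality,

$$0\le\pi_a\le\mu w_a/B,\qquad \Phi(x',\omega)\le\Phi(x,\omega)+\langle\pi,x'-x\rangle\quad\text{for all }x'\ge0. \tag{8}$$

Let $\mathcal X$ be the simplex whose vertices put capacity $B/w_e$ on both arcs of one edge $e$ for objective (2), or on one arc of $e$ for objective (3). Every vector of cost at most $B$ is dominated by a point of $\mathcal X$, and $0\le\langle\pi,x\rangle\le2\mu$ on $\mathcal X$.

**Algorithm 2.** Solving a flow system with budget $B$

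```
1: start Hedge on the vertices of X, and a second copy on the tests
2: for t = 1, ..., T = Θ((W+μ)² ε⁻² log(m+N)) do
3:     read x_t and ω_t from the two copies
4:     compute f_t attaining Φ(x_t, ω_t), and π_t as in (8)
5:     pay <π_t, e> to each vertex e of X, and −Ψ_ι(f_t) to each test ι
6: f ← average of the f_t;  x ← smallest vector carrying f
7: if Ψ(f) > 0, return x / Ψ(f)
```

In both of our systems, the weights, budgets and test coefficients have a common denominator and $O(\log(m+k)+1/\varepsilon)$ bits. In line 3 we round $x_t$ down, and round $\omega_t$ to a nearby distribution, keeping this order of bits and changing each expected payoff by at most $\varepsilon/2$. Infinite capacities can be replaced by sufficiently large numbers of this length. So Fact 1 ii) applies, and each copy of Hedge has average regret at most $\varepsilon$.

## 4. Analysis of Algorithm 1

### 4.1. Approximation ratio analysis

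We show that Algorithm 2 solves flow systems, that our system is sound, and that it has a cheap solution.

**Lemma 2.** *Suppose that a vector of cost at most $B$ carries a solution $f^*$ of a sound flow system, with $\Psi(f^*)\ge1-\varepsilon$. Then Algorithm 2 returns a feasible vector of cost at most $B/(1-3\varepsilon)$.*

*Proof.* Some $x^*\in\mathcal X$ carries $f^*$. By (8),

$$1-\varepsilon\le\Phi(x^*,\omega_t)\le\Phi(x_t,\omega_t)+\langle\pi_t,x^*-x_t\rangle.$$

By the first regret bound, the average of $\Phi(x_t,\omega_t)$ is at least $1-2\varepsilon$. Let $\bar x$ be the average of the $x_t$, and put $e=\operatorname{ex}(\bar x,f)\ge0$. The second regret bound and the convexity of $\operatorname{ex}$ give $\Psi(f)\ge1-3\varepsilon+e$. By (4), $\operatorname{cost}(x)\le B(1+e)$. The quotient is at most $B/(1-3\varepsilon)$. □

**Lemma 3.** *The system of Section 3.2.3 is sound.*

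*Proof.* Let $x$ carry $f$, and let $G_i\subseteq S\subseteq V\setminus\{r\}$. If $P_Q\subseteq S$ for some cell $Q$, add all of $Q$ to $S$. By Claim 1, this creates no new leaving arc and does not add $r$. After repeating this step, we may assume that $\sigma=S\cap V_i$ satisfies (6).

For an inner cell $Q\in\mathcal T_i$, let $E_Q$ consist of its links and the edges inside its non-skeleton children. These sets are disjoint for different $Q$, and $E_Q$ is contained in $H_Q$.

Restrict any $f_{Q,j}$ to $E_Q$. At a vertex $v$ of a skeleton child, its net outflow is $b_{f_{Q,j}}(v)$, which vanishes unless $v$ is a port of that child. At a vertex of any other child, which is free, its net outflow is nonnegative. Summing over $S\cap Q$, we find that the arcs of $E_Q$ leaving $S$ have capacity at least $y_{\sigma_Q}(f_{Q,j})$. Averaging over $j$ and summing over $Q$ gives $x(\delta^+(S))\ge\Psi_{i,\sigma}(f)\ge\Psi(f)$. □

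Now let $x^0$ be an optimal vector of $H$. For each group fix a flow $\varphi_i\le x^0$ that is a convex combination of simple paths from $G_i$ to $r$. Its restriction to $H_Q$ is a $U$-flow for every $U$. For a pattern $A$ of $Q$, define the target

$$y^*(A)=\begin{cases}0&\text{if }\Gamma_Q\subseteq A,\\ \min\{1,\max\{0,\max_iy_A(\varphi_i)\}\}&\text{otherwise.}\end{cases}$$

**Claim 2.** For every labeling $\sigma$ of group $i$, the targets $y^*(\sigma_Q)$ of the inner cells $Q\in\mathcal T_i$ sum to at least 1.

*Proof.* Every edge at a vertex $v\in\sigma$ is a link of a skeleton cell $Q$ with $v\in\sigma_Q$. Hence $\sum_Qy_{\sigma_Q}(\varphi_i)$ is the net outflow of $\varphi_i$ from $\sigma$, which is 1.

Suppose $\Gamma_Q\subseteq\sigma_Q$. By (6), $\sigma_Q$ contains all ports of the skeleton children of $Q$. The other children are free and miss $G_i$, so each has net outflow zero along the links of $Q$. Thus $y_{\sigma_Q}(\varphi_i)=0$. The remaining terms therefore sum to 1, and clipping them to $[0,1]$ leaves a sum of at least 1. □

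The next lemma is the main step. It shows that one flow per scenario nearly meets the targets of all patterns simultaneously. Put $\eta=\varepsilon/(2\tau)$.

**Lemma 4.** *If the constant $p_0$ is small enough, then for every inner cell $Q$ there are a vector $s$ on its spokes and a $U$-flow $f^U\le x^0+s$ for each scenario $U$, with the following properties. The cost of $s$ is at most $\eta$ times the cost of $x^0$ on the links of $Q$, and every pattern $A$ satisfies*

$$\mathbb E\big[y_A(f^U)\mid U\text{ extends }A\big]\ge y^*(A)-\eta. \tag{9}$$

*Proof.* Let $X$ be the sum of $x^0$ over the arcs of the links of $Q$, and put $\kappa=\eta/(2\Delta)$. By (4) and Definition 2 iii), the cost bound holds if $\|s\|_1\le\kappa X$.

**Case 1: $X<6c^2/\kappa$.** Take $s=0$, and let $f^U$ maximize $y_U$ over the $U$-flows bounded by $x^0$.

Suppose that $U$ extends $A$. Let $Z$ be the sum, over $v\in U\setminus A$, of the capacities of the link arcs at $v$. Then $|y_{U\setminus A}(f)|\le Z$ for all $f\le x^0$. Comparing $f^U$ with the zero flow and with the $\varphi_i$ gives $y_A(f^U)\ge y^*(A)-2Z$. The conditional expectation of $Z$ is at most $2pX=O(p\Delta)$, so (9) holds for small $p_0$.

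**Case 2: $X\ge6c^2/\kappa$.** Put capacity 1 on both arcs of the spoke of every gate. This uses at most $2c^2\le\kappa X/3$ of the allowance.

If $U$ contains all gates, take $f^U=0$. If it contains some but not all, send one unit along spokes from a gate in $U$ to a gate outside $U$. Then $y_A(f^U)=1$ whenever $U$ extends $A$. This proves (9) for all patterns containing a gate.

It remains to treat patterns and scenarios without gates, using an allowance of $2\kappa X/3$. The possible choices of $s$ and $(f^U)_U$ form a polytope, and (9) is linear in them. By the minimax theorem, it suffices to fix a distribution $\omega$ on gate-free patterns and satisfy (9) on average over $A\sim\omega$. Our choices may now depend on $\omega$.

Let $\operatorname{vol}(f)$ be the total flow on the links of $Q$ other than spokes. For a free child $C$, let $\operatorname{vol}_C(f)$ be the part of it on links with an end in $C$. Then $\sum_C\operatorname{vol}_C(f)\le2\operatorname{vol}(f)$.

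*Step 1: a short flow for each pattern.* Put $h=\lceil3/\kappa\rceil$. For each port $v$ of a free child, give the spoke arc from $v$ to the hub an extra $1/h$ times the $x^0$-capacity of the link arcs entering $v$. Call this vector $s'$. It satisfies $\|s'\|_1\le\kappa X/3$.

If $y^*(A)=0$, put $\psi^A=0$. Otherwise choose $i$ with $y_A(\varphi_i)\ge y^*(A)$. Take a path of $\varphi_i$ and a number $\ell\in\{1,\dots,h\}$. Retain an arc if the path has visited $A$ at or before its tail and, between the last such visit and that tail, has met no gate and used fewer than $\ell$ links of $Q$.

Each maximal retained subpath starts in $A$ and stays in $H_Q$. It ends at a gate, or else at a port outside $A$ that it enters by a link. In the latter case append the spoke to the hub. Call the resulting walks *pieces*, and give each the weight of its path divided by $h$. Let $\psi^A$ be their sum over all paths and all $\ell$.

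A given path is cut off at a given port for at most one $\ell$, so $\psi^A\le x^0+s'$. All link arcs leaving $A$ are retained, and no arc entering $A$ is added. Each visit to $A$ accounts for at most $h$ retained links. Therefore

$$y_A(\psi^A)\ge y^*(A),\qquad\operatorname{vol}(\psi^A)\le Kh. \tag{10}$$

Since the original paths are simple, every subcollection of the pieces is an $A$-flow, and a piece contributes at most $K$ times its weight to $y_A$.

*Step 2: the flows $f^U$.* For each free child $C$, put

$$\nu^A_C=\operatorname{vol}_C(\psi^A)+\mathbf 1\{A\cap C\ne\emptyset\},\qquad\nu_C=\mathbb E_{A\sim\omega}\,\nu_C^A.$$

By (10), $\sum_C\nu_C\le\Lambda:=3Kh$. Set

$$\alpha=\frac{\kappa X}{6c\Lambda},\qquad\theta=\frac{\eta}{2\Lambda}.$$

Let $s''$ put capacity $\alpha\nu_C$ on both arcs of the spoke of every port of $C$. Then $\|s''\|_1\le\kappa X/3$. For each gate-free $U$, fix a flow $f^U$ attaining

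$$F(U)=\max\{y_U(f)-\theta\operatorname{vol}(f):\ f\text{ is a }U\text{-flow},\ f\le x^0+s'+s''\}.$$

Draw $A\sim\omega$. Independently, draw a scenario and remove its gates, obtaining $U_0$. Form $U$ from $U_0$ by making it agree with $A$ on the children that meet $A$. Given $A$, this is exactly the conditional distribution in (9).

The zero flow shows that $F(U_0)\ge0$. The link arcs have total capacity at most $2X$, and each port lies in $U_0$ with probability at most $p$. Hence

$$\mathbb E\operatorname{vol}(f^{U_0})\le\theta^{-1}\,\mathbb E\,y_{U_0}(f^{U_0})\le2pX/\theta.$$

Call a free child $C$ *blocked* if it meets $U_0$ or if $\operatorname{vol}_C(f^{U_0})>\alpha\nu_C$. Put $Y=\sum_{C\text{ blocked}}\nu^A_C$. Being blocked is independent of $A$, so Markov's inequality gives

$$\mathbb EY\le p\Lambda+\sum_{C:\nu_C>0}\nu_C\frac{\mathbb E\operatorname{vol}_C(f^{U_0})}{\alpha\nu_C}\le p\Lambda+\frac{48pc\Lambda^2}{\eta\kappa}=O(p\Delta^3). \tag{11}$$

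*Step 3: combining the flows.* We claim that, for every outcome,

$$y_A(f^U)\ge y^*(A)-2KY-\eta/2. \tag{12}$$

If a child meeting $A$ is blocked, then $Y\ge1$, and (12) follows from $y_A(f^U)\ge-K$. Otherwise $U$ is the disjoint union of $U_0$ and $A$. We construct a $U$-flow $f'+f''$.

To obtain $f'$, keep $f^{U_0}$ on the edges with an end in a blocked child, and delete the rest. At each port of an unblocked free child $C$, send the retained inflow to the hub along the spoke, and supply the retained outflow from the hub. Both amounts are at most $\operatorname{vol}_C(f^{U_0})\le\alpha\nu_C$, so they fit in $s''$. Nothing changes at the vertices of blocked children. At the vertices of unblocked free children, both the net outflow and $b_{f'}$ are zero. Also $\operatorname{vol}(f')\le\operatorname{vol}(f^{U_0})$.

Let $f''$ consist of the pieces of $\psi^A$ that avoid all blocked children. A piece starts in an unblocked child and stops at its first gate, so it can enter a blocked child only by a link that is not a spoke. The discarded pieces thus have total weight at most $Y$, and $y_A(f'')\ge y^*(A)-KY$.

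On edges with an end in a blocked child, only $f'$ is nonzero. Elsewhere, $f'\le s''$ and $f''\le x^0+s'$. Moreover, $b_{f'+f''}$ equals $b_{f^{U_0}}$ on $U_0$ and $b_{f''}$ on $A$. So $f'+f''$ is a $U$-flow within the capacities, and

$$F(U)\ge F(U_0)+y^*(A)-KY-\theta\Lambda.$$

On the other hand, $f^U$ is also a $U_0$-flow, which gives

$$F(U)\le F(U_0)+y_A(f^U).$$

These two inequalities imply (12). By (11), $2K\,\mathbb EY\le\eta/2$ for small $p_0$. Taking expectations in (12) completes the proof. □

**Theorem 1.** *Fix $g$, $\varepsilon$ and $\gamma$, and suppose that every group has at most $g$ vertices. For either objective, Algorithm 1, run with $\varepsilon$ divided by an absolute constant, returns a feasible vector. With high probability its cost is at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Feasibility follows from Lemma 3 and Proposition 1. Consider one repetition. Since $\mathrm{OPT}(H)\ge\mathrm{OPT}(G)$, Markov's inequality gives $\mathrm{OPT}(H)\le(1+2\varepsilon)\mathrm{OPT}(G)$ with probability at least $1/2$.

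Add to $x^0$ the vectors $s$ from Lemma 4 for all inner cells. Each edge is a link of only one cell, so the result costs at most $(1+\eta)\mathrm{OPT}(H)$. It carries the solution $f_{Q,j}=f^{U_{Q,j}}$.

Fix one of the $O(k)$ patterns $\sigma_Q$ occurring in tests. By a Chernoff bound, at least $M_0$ scenarios extend it, except with probability $e^{-M_0/4}$. In an infinite sequence of scenarios, the first $M_0$ that extend it are independent samples from the conditional distribution in (9). Their values lie in $[-K,K]$. By Hoeffding's inequality, their average is at least $y^*(\sigma_Q)-2\eta$, except with probability $\exp(-\eta^2M_0/(2K^2))$.

By a union bound and Claim 2, with high probability every test has value at least $1-2\eta\tau=1-\varepsilon$. For a suitable budget, Lemma 2 then yields cost $(1+O(\varepsilon))\mathrm{OPT}$. A repetition therefore succeeds with probability at least $1/3$, and with high probability some repetition succeeds. □

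### 4.2. Running time analysis

**Theorem 2.** *For fixed $g$, $\varepsilon$ and $\gamma>0$, and groups of size at most $g$, Algorithm 1 runs in expected time $O((m+k)^{1+\gamma})$.*

*Proof.* The hierarchy takes expected time $\tilde O(m)$. Drawing the scenarios and scanning them for every occurring pattern takes $\tilde O(M(m+k))$, where $M=\tilde O(\Delta^{3g})$.

The networks have total size $O(Mm)$, and each has size $O(m)$. The tests have $\tilde O(k)$ coefficients in total. A round of Algorithm 2 therefore takes expected time $M(m+k)^{1+o(1)}$, and there are $\tilde O(M^2)$ rounds. Including all budgets and repetitions, the time is $\Delta^{9g}(m+k)^{1+o(1)}$. Finally, $\Delta^{9g}=O(n^{18g\gamma_0})=O(n^{0.9\gamma})$. □

### 4.3. Groups of size one

For singleton groups the hierarchy is unnecessary. Let $Z_0$ consist of $r$ and the terminals. Mehlhorn's algorithm [21] finds, in time $O(m+n\log n)$, a Steiner tree no heavier than a minimum spanning tree of $(Z_0,d)$. That spanning tree weighs at most twice the optimum of the undirected cut relaxation [16]. Doubling the tree gives a closed walk from $r$ through $Z_0$ of length $L_0\le4\,\mathrm{OPT}$, for either objective.

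Place each vertex of $Z_0$ at the position of its first visit on the walk. Let $Z_j$ contain the first such vertex in each interval $[i2^j,(i+1)2^j)$. These sets are nested, and every terminal is within distance $2^j$ of $Z_j$. Also $Z_j=\{r\}$ for $j\ge I:=\lceil\log_2L_0\rceil$.

The terminals of $Z_j\setminus Z_{j+1}$ have *level* $j$. There are at most $L_0/2^j$ of them.

**Lemma 5.** *There is a vector $x^1$ of cost at most $(1+8\varepsilon)\mathrm{OPT}$ such that each terminal $t$, of level $j$, has a unit flow $\psi^t\le x^1$ from $t$ to $Z_{j+1}$, and*

$$\sum_t\sum_aw_a\psi^t_a\le24I^2e^{1/\varepsilon}\,\mathrm{OPT}.$$

*Proof.* Let $x^0$ be optimal, and put $h(v)=d(v,Z_0)$. For an arc $a$ with tail $v$ and a level $j<I$, define an *exit path* and a *rate* $\phi_j(a)$.

- If $h(v)\ge2^{j+1}$, the exit is a shortest path from $v$ to $Z_{\lfloor\log_2h(v)\rfloor}\subseteq Z_{j+1}$. Its length is at most $2h(v)$, and the rate is $\varepsilon w_a/h(v)$. All such levels share this exit and rate.
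- Otherwise the exit is a shortest path from $v$ to $Z_{j+1}$. Its length is at most $2^{j+2}$, and the rate is $\varepsilon w_a/(I2^{j+1})$.

Obtain $x^1$ from $x^0$ by adding capacity $\phi_j(a)x^0_a$ along each exit, buying the shared exit of $a$ only once. The added cost is at most $4\varepsilon\sum_aw_ax^0_a\le8\varepsilon\,\mathrm{OPT}$.

For a terminal $t$ of level $j$, decompose a unit flow from $t$ to $r$ within $x^0$ into simple paths. Just before a path uses $a$, divert into the exit the fraction $\phi_j(a)$ of its original weight, or all that remains if that is less. The result is a flow $\psi^t\le x^1$ to $Z_{j+1}$.

Put $s_0=I2^{j+1}$. If a path reaches the tail $v$ of $a$ after length $s$, then $h(v)\le s$. Hence

$$\phi_j(a)\ge\frac{\varepsilon w_a}{s+s_0}\ge\varepsilon\ln\frac{s+w_a+s_0}{s+s_0}.$$

These bounds telescope, so no flow follows an original path beyond length $s_0e^{1/\varepsilon}$. An exit taken after length $s$ has length at most $2\max\{s,s_0\}$. Thus $\sum_aw_a\psi^t_a\le3s_0e^{1/\varepsilon}$. Summing over the terminals gives at most $6I^2e^{1/\varepsilon}L_0$. □

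**Theorem 3.** *Suppose that all groups are singletons. For every $\varepsilon\in(0,1)$ and either objective, in particular for BCR, one can compute in expected time $2^{O(1/\varepsilon)}m^{1+o(1)}$ a feasible vector that with high probability costs at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Give each terminal an independent uniform color from $M=\lceil(24I^2e^{1/\varepsilon}/\varepsilon)^2\rceil$ colors. A *batch* is the set of terminals of one level and one color. For each batch of level $j$, create one network on $G$ in which every terminal of the batch supplies one unit and the vertices of $Z_{j+1}$ absorb the flow. Use the single constant test 1.

This system is sound. If $S\subseteq V\setminus\{r\}$ contains a terminal, choose one of the largest level $j$. Then $S$ misses $Z_{j+1}$, so the flow of that terminal's batch sends at least one unit out of $S$.

Serve each batch by the sum of its flows $\psi^t$. Fix an arc $a$, and let $\ell_a$ be the largest flow of a batch on it. Let $Y_a$ be the sum of $\psi^t_a\psi^{t'}_a$ over ordered pairs $t\ne t'$ in a common batch. Since $\psi_a^t\le x^1_a$, we have $\ell_a^2\le x_a^1\ell_a+Y_a$, and so $\ell_a\le x^1_a+\sqrt{Y_a}$. Two terminals share a batch with probability at most $1/M$. Therefore

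$$\mathbb E\sqrt{Y_a}\le M^{-1/2}\sum_t\psi^t_a.$$

By Lemma 5, the extra capacities $\sqrt{Y_a}$ have expected cost at most $\varepsilon\,\mathrm{OPT}$. With probability at least $1/2$, a vector of cost at most $(1+10\varepsilon)\mathrm{OPT}$ thus carries a solution.

Run Algorithm 2 for every budget, repeat with $O(\log n)$ independent colorings, and keep the cheapest output. Lemma 2 gives ratio $1+O(\varepsilon)$ with high probability, and we rescale $\varepsilon$. The load is at most $IM$, where $I=O(\log(n/\varepsilon))$. So the work is dominated by $2^{O(1/\varepsilon)}\log^{O(1)}n$ minimum cost flow computations on $O(m)$ arcs each. □

## 5. Conclusion

For groups of bounded size and fixed accuracy, FGST and its bidirected version can be approximated in time $O((m+k)^{1+\gamma})$ for every fixed $\gamma>0$. For BCR, taking $\varepsilon=1/\sqrt{\log n}$ in Theorem 3 gives a $(1+o(1))$-approximation in time $m^{1+o(1)}$. That theorem uses minimum cost flow as a black box, so the nearly linear bound announced in [25] would improve it to $2^{O(1/\varepsilon)}\tilde O(m)$.

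We leave two questions open. The first is whether groups of arbitrary size can be handled in time almost linear in $m+\sum_i|G_i|$. Our sampling needs a number of flows exponential in the group size. The second is whether almost-linear time is compatible with polynomial dependence on $1/\varepsilon$, already for BCR.

## References

[1] Alon, N., Yuster, R. and Zwick, U. (1995). Color-coding. Journal of the ACM, 42(4), 844–856.

[2] Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. Journal of the ACM, 45(5), 753–782.

[3] Bernstein, A., Nanongkai, D. and Wulff-Nilsen, C. (2022). Negative-weight single-source shortest paths in near-linear time. In: FOCS 2022.

[4] Borchers, A. and Du, D.-Z. (1997). The k-Steiner ratio in graphs. SIAM Journal on Computing, 26(3), 857–869.

[5] van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. In: FOCS 2023.

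[6] Byrka, J., Grandoni, F. and Traub, V. (2024). The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In: FOCS 2024. arXiv:2407.19905.

[7] Chekuri, C. and Quanrud, K. (2017). Approximating the Held-Karp bound for metric TSP in nearly linear time. In: FOCS 2017. arXiv:1702.04307.

[8] Chen, L., Graur, A. and Sidford, A. (2025). Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

[9] Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022). Maximum flow and minimum-cost flow in almost-linear time. In: FOCS 2022.

[10] Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. Journal of Computer and System Sciences, 55(3), 441–453.

[11] Fakcharoenphol, J., Rao, S. and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. Journal of Computer and System Sciences, 69(3), 485–497.

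[12] Fleischer, L. (2000). Approximating fractional multicommodity flow independent of the number of commodities. SIAM Journal on Discrete Mathematics, 13(4), 505–520.

[13] Freund, Y. and Schapire, R. E. (1997). A decision-theoretic generalization of on-line learning and an application to boosting. Journal of Computer and System Sciences, 55(1), 119–139.

[14] Garg, N. and Khandekar, R. (2002). Fast approximation algorithms for fractional Steiner forest and related problems. In: FOCS 2002, 500–509.

[15] Garg, N., Konjevod, G. and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. Journal of Algorithms, 37(1), 66–84.

[16] Goemans, M. X. and Bertsimas, D. J. (1993). Survivable networks, linear programming relaxations and the parsimonious property. Mathematical Programming, 60, 145–166.

[17] Jelić, S. (2015). An FPTAS for the fractional group Steiner tree problem. Croatian Operational Research Review, 6. doi:10.17535/crorr.2015.0039.

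[18] Li, A., Zeng, J., Zhang, I. and Zhang, S. (2026). An improved Steiner tree approximation algorithm. arXiv:2612.27841.

[19] Li, J. and Panigrahi, D. (2020). Deterministic min-cut in poly-logarithmic max-flows. In: FOCS 2020.

[20] Li, J. and Saranurak, T. (2025). Local Sherman's algorithm for multi-commodity flow. arXiv:2501.10632.

[21] Mehlhorn, K. (1988). A faster approximation algorithm for the Steiner problem in graphs. Information Processing Letters, 27(3), 125–128.

[22] Paschmanns, P. and Traub, V. (2026). The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879.

[23] Reich, G. and Widmayer, P. (1990). Beyond Steiner's problem: a VLSI oriented generalization. In: WG '89, 196–210.

[24] Talwar, K. (2004). Bypassing the embedding: algorithms for low dimensional metrics. In: STOC 2004.

[25] Maximum flow and minimum-cost flow in near-linear time (2026). Preprint, arXiv:2612.21496.
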